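# WHEN DOES ESTIMATING BREAKS ONE AT A TIME GIVE THE SIMULTANEOUS ESTIMATE?

Claude

*Autonomous unpublished manuscript*

Break dates that are estimated one at a time and then repartitioned are known to have the same limiting distribution as the simultaneous least-squares dates. This paper finds the probability that they are the *same dates*. Let $N$ be the regime length times the squared standardized shift. One repartition leaves a mismatch probability of order $1/N$, even when the estimation errors themselves diverge. Further repartitions lower it to order $N^{-2}$ and, generically, no further, because of local minima next to the global one. If $r$ adjacent dates are reestimated together, such minima have probability of order $N^{-r-1}$. Exact constants are derived, and for small shifts they are free of the error distribution. With many breaks of fixed size, the local minima appear when the number of breaks reaches $T^{(r+1)/(r+2)}$.

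## 1. INTRODUCTION

Several shifts in a mean can be dated jointly, by minimizing the sum of squared residuals over all partitions (Bai and Perron, 1998). They can also be dated one at a time (Vostrikova, 1981; Bai, 1997). Bai showed that a sequentially estimated date has a limiting distribution with an asymmetry parameter $\lambda$. He removed the asymmetry by *repartition*, which reestimates each date between its two neighbors.

His simulations showed more than his theory predicts. In two designs with 160 observations, the repartitioned and simultaneous estimates matched in over 92% and over 99.5% of the samples. He cautioned that the two need not be identical. We ask how likely they are to be identical, and whether repeating the repartition removes the remaining disagreement.

Later theory has concerned distance from the true dates. Fryzlewicz (2014) proposed a similar reestimation step, and Verzelen et al. (2023) obtained optimal localization rates with one. It is recognized that sequential fits can differ from least-squares fits (Fearnhead and Fryzlewicz, 2024). Hallac, Nystrup, and Boyd (2019) adjusted single dates until none could be improved, and found in an example that this misses the global optimum. To our knowledge the probability of a mismatch has not been determined. For fixed shifts, Bai's argument can be adapted to show that it vanishes after repartition, but gives no rate. For small shifts, the estimation errors diverge and that argument says nothing about exact agreement.

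Our answer is simplest for two small shifts $\delta_1,\delta_2$, the first of them dominant. Let $n_2$ be the length of the middle regime, $\sigma^2$ the error variance, and $N_*=n_2|\delta_1\delta_2|/\sigma^2$. Then

$$
P(\text{mismatch})\sim
\begin{cases}
\dfrac{|\lambda|(3+|\lambda|)}{2(1+|\lambda|)} & \text{without repartition},\\[2ex]
\dfrac{3|\lambda|(2+\lambda+\lambda^2)}{(1-\lambda)(1+\lambda)^2}\,\dfrac1{N_*} & \text{after one repartition},\\[2ex]
\dfrac{8}{N_*^2} & \text{after three or more.}
\end{cases}
\tag{1}
$$

In smooth problems, each Newton step brings an estimator closer to the optimum (Robinson, 1988). Here iteration reaches a floor, which is lowered by moving several dates together.

The proofs use three existing ideas. The first is the midpoint condition for least-squares partitions (Lloyd, 1982). The second is that candidate dates are vertices of a convex minorant, used for computation by Romano et al. (2023). The third is the Poisson description of such minorants (Groeneboom, 1983; Abramson and Pitman, 2011).

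Section 2 gives the model. Sections 3 and 4 treat the sequential estimator before and after one repartition. Section 5 studies local minima and allows many breaks. Section 6 treats repeated repartition, and Section 7 summarizes. The lemmas are proved in the Appendix.

## 2. THE MODEL

We observe

$$Y_t=\mu_j+X_t,\qquad k^0_{j-1}<t\le k_j^0,\quad j=1,\dots,m+1,$$

where $k_0^0=0$, $k^0_{m+1}=T$, and $m\ge2$ is known. Write $n_j=k_j^0-k_{j-1}^0$ and $\delta_i=\mu_{i+1}-\mu_i$. For dates $0=k_0<k_1<\dots<k_{m+1}=T$, let $S(k)$ be the sum of squared residuals around the segment means. The *best split* of a subsample is its least-squares date for a single break.

The simultaneous estimator $\tilde k$ minimizes $S$. The sequential estimator $\hat k$ is built in $m$ rounds, each adding the one date that most reduces the sum of squared residuals. Its dates are then listed in increasing order. A repartition replaces every $k_i$ by the best split of $(k_{i-1},k_{i+1}]$. Let $k^{(p)}$ be the result of $p$ repartitions of $\hat k$, so that $k^{(1)}$ is Bai's estimator.

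**Assumption A1.** The $X_t$ are i.i.d. with mean zero, variance one, and all moments finite. Their density is positive, bounded, and continuous.

**Assumption A2.** Let $n=T/(m+1)$. There are $v=v_T\in(0,1]$ and constants $C_0,\gamma>0$ such that

$$n/C_0\le n_j\le C_0n,\qquad v/C_0\le|\delta_i|\le C_0v,\qquad N:=nv^2\ge T^\gamma .$$

These assumptions hold throughout. They cover fixed shifts ($v=1$), small shifts ($v\to0$), and growing $m$. The unit variance is a normalization. Distinct partitions have distinct values of $S$ almost surely, because the difference is a nonzero quadratic form in the data.

Results about $\hat k$ also use Bai's dominance condition at each stage.

**Assumption A3.** The number $m$ is fixed, $k_i^0=[T\tau_i]$, and $\mu_j=v\tilde\mu_j$, with $\tau_i$ and $\tilde\mu_j$ fixed. When the step function with breaks $\tau_i$ and levels $\tilde\mu_j$ is split recursively by least squares, each subinterval that contains breaks has a unique best one.

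Consider the subinterval that is split at $\tau_i$, and let $A$ and $B$ be the averages of the step function on its two parts. The asymmetry parameter is$^1$

$$\lambda_i=\frac{A+B-\tilde\mu_i-\tilde\mu_{i+1}}{\tilde\mu_{i+1}-\tilde\mu_i}.$$

It vanishes if the subinterval contains no other break. The Appendix verifies that $|\lambda_i|<1$. Fix $\bar\lambda\in(\frac12,1)$, larger than every $|\lambda_i|$ when A3 is assumed. All order symbols below are uniform in the indices of the breaks.

## 3. THE SEQUENTIAL ESTIMATOR

For $\delta\ne0$, define the two-sided random walk

$$W(s)=|s|+2\delta\sum_{t=1}^{l}X_t,\qquad s=\delta^2l,\quad l\in\mathbb Z,$$

where the sum means $-\sum_{t=l+1}^0X_t$ if $l<0$. For $\delta=0$, let $W(s)=|s|+2\mathbb B(s)$, with $\mathbb B$ a two-sided Brownian motion. Let $V(\lambda)$ minimize $W(s)-\lambda s$. Up to scale, it has Bai's limiting distribution.

We need $V$ as a function of $\lambda$. A *face* is a linear piece of the greatest convex minorant of $W$, described by its slope $a$ and horizontal length $D$. As $\lambda$ increases through $a$, the minimizer jumps from the left end of the face to the right end. Between such slopes it is constant. Put

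$$Q_\delta(\lambda)=P\{V(\lambda)=V(0)\},$$

$$H^\pm(\lambda)=V(\lambda)-V(0)\pm\{W(V(\lambda))-W(V(0))\}.$$

All slopes lie in $(-1,1)$, so $s\pm W(s)$ increases along the vertices of the minorant. Hence $H^\pm(\lambda)$ has the sign of $\lambda$ unless $V(\lambda)=V(0)$.

**LEMMA 1.** *Let $0<|\delta|\le C_0$, and restrict slopes and $\lambda$ to $[-\bar\lambda,\bar\lambda]$.*

*(a) The faces have mean measure $da\,\nu_{\delta,a}(dD)$, with $\nu_{\delta,a}\ne0$ given by (A.3). These measures extend to $\delta=0$ so that $\int\psi\,d\nu_{\delta,a}$ is continuous in $(\delta,a)$ for every continuous, polynomially bounded $\psi$ on $(0,\infty)$.*

*(b) The expected number of pairs of distinct faces with slopes in two given intervals is at most a constant times the product of their lengths.*

*(c) Write $\nu_\delta=\nu_{\delta,0}$. Then*

$$\int e^{-zD}\nu_0(dD)=\frac1y\Big(1+\frac2{(1+y)^2}\Big),\qquad y=\sqrt{1+8z},\quad z\ge0.$$

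*In particular, $\nu_0$ has mass $3/2$ and first moment $8$.*

*(d) If $\lambda\ne0$, then $0<Q_\delta(\lambda)<1$. The moments of $H^\pm(\lambda)$ are bounded uniformly in $\delta$. As $\delta\to0$, $H^\pm(\lambda)$ converges in law to its Brownian version, and*

$$Q_\delta(\lambda)\to\frac{(1-|\lambda|)(2+|\lambda|)}{2(1+|\lambda|)},\qquad EH^-(\lambda)\to\frac{4\lambda(2+\lambda+\lambda^2)}{(1-\lambda)(1+\lambda)^2}.$$

We now attach a walk to each break. Fix an integer $r\ge1$, equal to one except in Section 5. Choose any $\epsilon\in(0,1/(8r+16)]$ and set

$$L=N^\epsilon,\qquad\alpha=LN^{-1/2},\qquad\beta=L^2N^{-1},\qquad\omega=L^4N^{-3/2}.$$

We identify a date $k_i$ with its coordinate $s_i=\delta_i^2(k_i-k_i^0)$. *Window* $i$ consists of the dates with $|s_i|\le L$. Windows $0$ and $m+1$ are $\{0\}$ and $\{T\}$. Let $W_i$ be the walk with $\delta=\delta_i$ that is built from the errors $X_{k_i^0+t}$ inside window $i$ and continued outside it with fresh independent errors. For large $T$ the windows are disjoint, so the $W_i$ are independent. Write $V_i$ for their minimizers and $\mathcal W$ for the $\sigma$-field they generate.

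Put $c_*=(1-\bar\lambda)/2$ and $R_i=\sup_s\{|W_i(s)-|s||-c_*|s|\}$. Define the events

$$G_0=\{\max_iR_i\le L^{2/3}\},\qquad G=G_0\cap\Big\{\Big|\sum_{a<t\le b}X_t\Big|\le L^{1/3}\sqrt{b-a}\ \text{ for all }0\le a<b\le T\Big\}.$$

The *tilt* of a split near break $i$, with sample means $A$ and $B$ on its two sides, is $\Lambda=(A+B-\mu_i-\mu_{i+1})/\delta_i$.

**LEMMA 2.** *We have $P(G^c)=O(N^{-K})$ for every $K$. Fix $\eta>0$, sufficiently small in terms of $C_0$. On $G$, for large $T$, the following hold.*

*(a) If $k_{i-1}$ and $k_{i+1}$ are within $\eta n$ of their true values, the best split between them lies in window $i$. It minimizes $W_i(s)-\Lambda s$, where $\Lambda$ is its own tilt.*

*(b) If $k_i$ and $k_j$ lie in their windows, so do the least-squares values of $k_{i+1},\dots,k_{j-1}$. In particular, every $\tilde k_i$ lies in its window.*

*(c) Under A3, $\hat k_i$ lies in window $i$ and minimizes $W_i(s)-\Lambda s$ for some $\Lambda$ with $|\Lambda-\lambda_i|<\alpha$.*

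**PROPOSITION 1.** *Under A1–A3,*

$$P(\hat k=\tilde k)=\prod_{i=1}^mQ_{\delta_i}(\lambda_i)+o(1).$$

*For small shifts the limit is $\prod_i(1-|\lambda_i|)(2+|\lambda_i|)/\{2(1+|\lambda_i|)\}$.*

**Proof.** On $G$, each $\tilde k_i$ is the best split between its neighbors, and its tilt is $O(L^{1/3}N^{-1/2})=o(\alpha)$. By Lemma 1(a), with probability $1-O(\alpha)$ no $W_i$ has a face with slope within $\alpha$ of $0$ or of $\lambda_i$. Lemma 2 then gives $\tilde k_i=V_i(0)$ and $\hat k_i=V_i(\lambda_i)$. Independence of the walks completes the proof. ■

## 4. ONE REPARTITION

Let $\xi_j$ be the sum of those errors in regime $j$ that enter no $W_i$. Define

$$\zeta_i=\frac1{\delta_i}\Big(\frac{\xi_i}{n_i}+\frac{\xi_{i+1}}{n_{i+1}}\Big).$$

The vector $\zeta$ is independent of $\mathcal W$. It is the main part of the tilt of both the repartitioned and the simultaneous estimator. Call a face of $W_i$ *critical* if its slope satisfies $|a|\le\alpha$ and $|a-\zeta_i|\le\beta$.

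The neighboring dates affect the tilt through

$$u_i(k)=J_{i-1}(s_{i-1}-w_{i-1})+J_i(s_{i+1}+w_{i+1}),\qquad J_i=\frac1{2n_{i+1}\delta_i\delta_{i+1}},$$

where $w_j=W_j(s_j)$. Terms containing $J_0$ or $J_m$ are omitted.

**LEMMA 3.** *On $G$, for large $T$, let $k_{i-1}$ and $k_{i+1}$ lie in their windows.*

*(a) If $W_i$ has no critical face, the best split between them is $V_i(\zeta_i)$. If it has exactly one, the best split is an end of that face.*

*(b) Moving $k_i$ from the left end to the right end of a critical face $(a,D)$ changes $S$ by*

$$D\{\theta-\zeta_i-u_i(k)+o(\omega)\}.\tag{2}$$

*The number $\theta$ is defined for every face with $|a|\le\alpha$. It depends only on that face and on $W_{i-1},W_i,W_{i+1}$, and it equals $a+O(L/N)$ on $G_0$.*

The error in (2) is proportional to $D$, which matters because faces can be very short when shifts are small. The next lemma turns conditions on $\zeta$ into probabilities.

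**LEMMA 4.** *Let $I$ be a set of $q$ indices, with $q$ fixed.*

*(a) The probability that every $W_i$, $i\in I$, has a critical face is $O(\beta^q)$. The probability that, in addition, a given $W_j$ has a further face with slope within $\alpha$ of a given $\lambda\in(-\bar\lambda,\bar\lambda)$ is $O(\alpha\beta^q)$.*

*Now let $I$ be consecutive, with $q\le r+1$. Let $F$ range over the choices of one face with slope in $[-\alpha,\alpha]$ from each $W_i$, $i\in I$. Write $a_F$ and $D_F$ for the vectors of slopes and lengths.*

*(b) Attach to each $F$ a bounded number of $\mathcal W$-measurable hyperplanes in $\mathbb R^I$. The probability that some $F$ consists of critical faces and has $\zeta_I$ within $\omega$ of one of its hyperplanes is $o(N^{-q})$.*

*(c) Attach to each $F$ a $\mathcal W$-measurable set $U_F\subset\mathbb R^I$. Suppose that, on $G_0$, it lies in $a_F+[-\beta,\beta]^I$ and has volume $N^{-q}\psi(D_F)Z$. Here $\psi$ is continuous and polynomially bounded, and $Z$ is a function of the other walks with bounded moments. Then*

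$$P(\zeta_I\in U_F\text{ for some }F)=N^{-q}\Big\{EZ\int\psi\prod_{i\in I}d\nu_{\delta_i}+o(1)\Big\}.$$

*The function $\psi$ may depend continuously on a parameter in a compact set, with a common polynomial bound. A lower bound on the volume gives the corresponding lower bound on the probability.*

Let $\rho(\delta)$ be the mass of $\nu_\delta$, and let $H_j^\pm$ be $H^\pm(\lambda_j)$ computed from $W_j$.

**PROPOSITION 2.** *Under A1–A3,*

$$P(k^{(1)}\ne\tilde k)=\sum_{i=1}^m\rho(\delta_i)\,E\big|J_{i-1}H^-_{i-1}+J_iH^+_{i+1}\big|+o(1/N).$$

*For fixed or small shifts, this is of exact order $1/N$ unless every $\lambda_i$ is zero.*

**Proof.** By Lemmas 2 and 3(a), a mismatch at index $i$ on $G$ requires a critical face of $W_i$. Two indices have critical faces with probability $O(\beta^2)=o(1/N)$. It therefore suffices to find the mismatch probability for each $i$.

By Lemma 4(a), at a cost of $o(1/N)$ we may assume that the critical face is unique and that, for $j=i\pm1$, $W_j$ has no slope within $\alpha$ of $0$ or $\lambda_j$. Then $\tilde k_j=V_j(0)$ and $\hat k_j=V_j(\lambda_j)$. Let $u'$ and $u''$ be the values of $u_i$ at these two pairs of neighbors. They do not involve $W_i$ or $\zeta$, and

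$$u''-u'=J_{i-1}H^-_{i-1}+J_iH^+_{i+1}.$$

By Lemma 4(b), we may assume that $\zeta_i$ is farther than $\omega$ from $\theta-u'$ and $\theta-u''$. By (2), the two estimators then choose different ends of the face exactly when $\zeta_i$ lies between these numbers. Lemma 4(c), with $\psi=1$ and $Z=N|u''-u'|$, gives the formula.

If $\lambda_j\ne0$, Lemma 1(d) shows that $H_j^\pm$ is nondegenerate, also in the Brownian limit. The two terms in each expectation are independent and so cannot cancel almost surely. ■

With two breaks, the first dominant, we have $\lambda_2=0$. The sum reduces to $\rho(\delta_2)|J_1|\,|EH_1^-|$, and Lemma 1 gives the second line of (1). The remaining mismatch is thus at the *second* date, whose limiting distribution needed no correction.

## 5. LOCAL MINIMA

Call $k$ *$r$-stable* if $S$ cannot be lowered by changing at most $r$ consecutive dates between their fixed neighbors. The $1$-stable vectors are the fixed points of repartition. An *$r$-trap* is an $r$-stable $k\ne\tilde k$ with $|k_i-k_i^0|\le\eta n$ for all $i$.

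Define $\Pi_r=\sum_{i=1}^{m-r}\pi_i$, where

$$\pi_i=\int\Big[\int_{-\infty}^\infty\prod_{j=i}^{i+r-1}\big(|J_j|D_jD_{j+1}-|t|\big)_+\,dt\Big]\prod_{j=i}^{i+r}\frac{\nu_{\delta_j}(dD_j)}{D_j}.$$

**PROPOSITION 3.** *Assume A1 and A2. Let $r$ be fixed, and let $m>r$ be fixed or growing. Then $\pi_i\asymp N^{-r-1}$ and*

$$P(\text{an }r\text{-trap exists})=(1+o(1))(1-e^{-\Pi_r}).$$

*For $r=1$ and small shifts,*

$$\Pi_1\sim\sum_{i=1}^{m-1}\frac{16}{(n_{i+1}\delta_i\delta_{i+1})^2}.\tag{3}$$

**Proof.** We work on $G$ in the first three steps.

*Step 1: Reduction to binary choices.* Let $I=\{i,\dots,i+r\}$. Suppose that each $W_j$, $j\in I$, has exactly one critical face $(a_j,D_j)$. Suppose also that $W_{i-1}$ and $W_{i+r+1}$, where they exist, have no slope in $[-\alpha,\alpha]$, and hold these two dates at their values $V(0)$.

Let $x_j=0$ or $1$ according as $k_j$ is the left or right end of its face. Changing $x_j$ from $0$ to $1$ changes $s_j\pm w_j$ by $D_j(1\pm a_j)$. Applying (2) one coordinate at a time gives

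$$S(x)-S(x')=\mathcal E(x)-\mathcal E(x')+o(\omega)\sum_{j:\,x_j\ne x_j'}D_j,$$

where

$$\mathcal E(x)=\sum_{j\in I}D_j(\theta_j-u_j^0-\zeta_j)x_j-\sum_{j=i}^{i+r-1}J_jD_jD_{j+1}x_jx_{j+1}$$

and $u_j^0$ is $u_j$ at $x=0$. Suppose finally that $\zeta_I$ is farther than $\omega$ from every hyperplane $\mathcal E(x)=\mathcal E(x')$, $x\ne x'$. Then $S$ and $\mathcal E$ rank the states identically. When all three suppositions hold, call $I$ *regular*.

Exchanging the labels $0$ and $1$ at suitable indices makes all interaction coefficients negative. With $\kappa_j=|J_j|D_jD_{j+1}$, we can then write

$$\mathcal E(x)=\text{const}+\sum_{j\in I}h_jx_j+\frac12\sum_{j=i}^{i+r-1}\kappa_j1\{x_j\ne x_{j+1}\}.\tag{4}$$

Here $h_j=\pm D_j(\theta_j'-\zeta_j)$, where $\theta'_j$ is $\mathcal W$-measurable and equals $a_j+O(L/N)$ on $G_0$.

*Step 2: When two states are stable.* Let $x\ne x'$ both be $r$-stable for $\mathcal E$. Suppose they agree somewhere. Then a maximal run on which they differ has length at most $r$, and flipping it changes their values of $\mathcal E$ by opposite amounts. This contradicts stability, so $x'=1-x$.

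If $x_j\ne x_{j+1}$, flipping coordinates $i,\dots,j$ in both states produces two changes whose sum is $-\kappa_j<0$. Hence the two states are $(0,\dots,0)$ and $(1,\dots,1)$.

Put $t_j=h_i+\dots+h_j$ and $t=t_{i+r}$. Flipping an initial or final run raises $\mathcal E$ in both constant states exactly when

$$|t_j|<\kappa_j/2\quad\text{and}\quad|t-t_j|<\kappa_j/2,\qquad j=i,\dots,i+r-1.\tag{5}$$

The conditions for interior runs follow by the triangle inequality, and the effects of separated runs add. Thus (5) is necessary and sufficient for two stable states.

Let $U_F$ be the set of $\zeta_I$ satisfying (5). Integrating first over the $t_j$ shows that its volume is

$$\frac1{D_i\cdots D_{i+r}}\int_{-\infty}^\infty\prod_{j=i}^{i+r-1}(\kappa_j-|t|)_+\,dt.\tag{6}$$

On $U_F$ we have $|\zeta_j-\theta'_j|\le(|J_{j-1}|D_{j-1}+|J_j|D_{j+1})/2$, omitting terms outside $I$. So $U_F$ lies in the cube required by Lemma 4(c). Moreover, $N^{r+1}$ times (6) is a positive, continuous, polynomially bounded function of the $D_j$ and of the parameters $N|J_j|\asymp1$. Lemma 1(a) and compactness give $\pi_i\asymp N^{-r-1}$.

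Let $\mathcal A_i$ be the event that $I$ is regular and (5) holds. Lemma 4 gives

$$P(\mathcal A_i)=\pi_i+o(N^{-r-1}).$$

*Step 3: Comparison with traps.* On $\mathcal A_i$, insert either constant state into $\tilde k$, and reoptimize any $r$ consecutive dates. By Lemmas 2(b) and 3(a), dates $i-1$ and $i+r+1$ do not move, and dates in $I$ remain at ends of their faces. The change in $S$ is the sum of a change inside $I$ and a change outside it. The first is nonnegative by (5), and the second by optimality of $\tilde k$. Both vectors are therefore $r$-stable, and at least one is a trap.

Conversely, a trap lies in the windows by Lemma 2(a). By Lemma 3(a), it differs from $\tilde k$ only at indices with critical faces. A maximal run of differences must be longer than $r$, because otherwise both vectors would be the unique minimizer over that run. Let $I$ consist of $r+1$ consecutive indices of such a run. By Lemma 4(a) and (b), the probability that all indices of a given $I$ have critical faces but $I$ is not regular is $o(N^{-r-1})$. If $I$ is regular, Step 2 shows that $\mathcal A_i$ occurs. Consequently

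$$P(\cup_i\mathcal A_i)-P(G^c)\le P(\text{an }r\text{-trap exists})\le P(\cup_i\mathcal A_i)+o(\Pi_r).\tag{7}$$

*Step 4: The union.* The event $\mathcal A_i$ is independent of the family $\{\mathcal A_j:|j-i|>r+2\}$. For such events, Theorem 1 of Arratia, Goldstein, and Gordon (1989) states that

$$|P(\cup_i\mathcal A_i)-(1-e^{-\Pi})|\le(b_1+b_2)(1-e^{-\Pi})/\Pi.$$

Here $\Pi=\sum_iP(\mathcal A_i)\sim\Pi_r$, $b_1$ sums $P(\mathcal A_i)P(\mathcal A_j)$ over $|i-j|\le r+2$, and $b_2$ sums $P(\mathcal A_i\cap\mathcal A_j)$ over $0<|i-j|\le r+2$. Each intersection has probability $O(\beta^{r+2})$, so $b_1+b_2=o(\Pi)$.

Together with (7), this proves the formula along subsequences on which $\Pi_r$ is bounded. If $\Pi_r\to\infty$, the lower bound in (7) suffices. For $r=1$, (6) equals $J_i^2D_iD_{i+1}$, and Lemma 1(c) gives (3). ■

For fixed shifts, $\Pi_r\asymp m(m/T)^{r+1}$. This yields a sharp threshold.

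**COROLLARY 1.** *Assume A1 and A2 with $v=1$ and $m>r$. The probability of an $r$-trap tends to zero if and only if $m=o(T^{(r+1)/(r+2)})$. It tends to one if and only if $m/T^{(r+1)/(r+2)}\to\infty$.*

Start from any dates within $\eta n$ of the truth, repartition once, and reestimate blocks of $r$ adjacent dates until nothing changes. By Lemma 2 the dates stay in their windows. Below the threshold, this procedure therefore returns all $m$ simultaneous estimates exactly, with probability tending to one. For single dates the threshold is $T^{2/3}$ breaks.

## 6. REPEATED REPARTITION

We now show that traps catch the sequential estimator a positive fraction of the time. Because $\tilde k$ is a fixed point of repartition, the events $\{k^{(p)}\ne\tilde k\}$ decrease with $p$. Let $P_\infty$ be the probability that $k^{(p)}\ne\tilde k$ for every $p$.

**PROPOSITION 4.** *Assume A1–A3.*$^2$

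*(i) $P(k^{(2)}\ne\tilde k)=O(N^{-2+c})$ for every $c>0$.*

*(ii) $P(k^{(3)}\ne\tilde k)=P_\infty+o(N^{-2})$ and $P_\infty\le(1+o(1))\Pi_1$.*

*(iii) Suppose that $\lambda_i\ne0$ whenever the subinterval split at $\tau_i$ contains another break. Then $P_\infty\ge(\frac14+o(1))\Pi_1$.*

*(iv) If $m=2$, then $P_\infty\sim\frac12\Pi_1$.*

**Proof.** Work on $G$. By Lemma 3(a), every $k^{(p)}$ with $p\ge1$ agrees with $\tilde k$ at indices without a critical face. Hence $k^{(2)}=\tilde k$ unless two adjacent indices have critical faces. That event has probability $O(\beta^2)$. Since $\epsilon$ can be arbitrarily small, (i) follows.

At a cost of $o(N^{-2})$, assume that there are exactly two critical faces, at $i$ and $i+1$, and that $\{i,i+1\}$ is regular. After the first repartition the state is some $(x,y)\in\{0,1\}^2$. Each later repartition applies a fixed map $(x,y)\mapsto(f_1(y),f_2(x))$.

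If $f_1$ or $f_2$ is constant, two applications reach $\tilde k$. Otherwise the map is a bijection that fixes both $\tilde k$ and the opposite state. In that case a trap exists, and $\tilde k$ is never reached unless $k^{(1)}=\tilde k$. This proves (ii). It also shows that, up to $o(N^{-2})$, $P_\infty$ is the sum over $i$ of $P(\mathcal A_i,\ k^{(1)}\ne\tilde k)$.

In the coordinates $z=h_i/\kappa_i$ and $z'=h_{i+1}/\kappa_i$, the set $U_F$ is the square $(-\frac12,\frac12)^2$. By (4), $\tilde k$ is the state $(1,1)$ if $z+z'<0$ and $(0,0)$ otherwise.

For (iii), suppose that $\tau_i$ is split before $\tau_{i+1}$; the other case is symmetric. Then $\lambda_i\ne0$. By Lemma 4(a), we may assume that $\hat k_i=V_i(\lambda_i)$ and that $\hat k_{i+2}$ is $V_{i+2}(\lambda_{i+2})$ or the endpoint $T$. These dates are $\mathcal W$-measurable. By (2) and Lemma 4(b), we may then take $k^{(1)}_{i+1}$ to be a function of $z'$ alone, given $\mathcal W$ and the faces. Whichever value it has, it differs from $\tilde k_{i+1}$ on a set of $z$ of length at least $\frac12-|z'|$. These lengths integrate to $\frac14$, and Lemma 4(c) gives (iii).

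For (iv), suppose that the first break dominates, so that $\lambda_1\ne0$. The date $\hat k_2$ is the best split after $V_1(\lambda_1)$. This vertex lies at or beyond an end of the critical face of $W_1$, and $s-W_1(s)$ increases along the vertices. The threshold for $\zeta_2$ in (2) therefore lies outside the corresponding side of the square, up to $o(\omega)$. Apart from the events in Lemma 4(b), $\hat k_2$ is thus constant on the square.

Now $k_2^{(1)}=\hat k_2$, and $k_1^{(1)}$ is the best split before $\hat k_2$. So $k^{(1)}$ is the same stable state throughout the square, and it differs from $\tilde k$ on exactly half of it. Lemma 4(c) completes the proof. ■

Parts (ii) and (iv), with (3), give the last line of (1). That line does not involve $\lambda$, so the asymmetry of the first stage has no effect on the floor.

## 7. SUMMARY

One repartition reproduces the simultaneous estimate, date for date, except with probability $O(1/N)$. Three repartitions reduce this to order $N^{-2}$, and further ones change nothing at that order. The obstacle is a local minimum that can be left only by moving two adjacent dates together. Each additional date in the reestimated block makes such minima rarer by a factor of order $N$. The results are asymptotic and assume independent errors. We have not treated the linear processes allowed by Bai (1997).

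## NOTES

1. For a dominant first break among two, $\lambda_1$ is given by equation (8) of Bai (1997). In his Proposition 10, the sum over earlier breaks should carry a minus sign. For example, symmetry requires $\lambda_2=0$ for three equal and equally spaced upward shifts.

2. If ties are allowed in A3, the proof of Lemma 2(c) gives its conclusion for one of finitely many vectors $(\lambda_i)$. A union bound then gives $P(k^{(1)}\ne\tilde k)=O(1/N)$. Parts (i) and (ii) of Proposition 4 are unchanged.

## APPENDIX: PROOFS

We begin with two estimates. The inequalities of Doob and of Marcinkiewicz and Zygmund give $E\max_{|s|\le x}|W(s)-|s||^{2K}\le C_Kx^K$, uniformly in $\delta$. Define $R$ from $W$ as $R_i$ was defined from $W_i$. Summing Markov's inequality over dyadic ranges of $|s|$ gives $P(R>x)\le C_Kx^{-K}$.

If $|\lambda|\le\bar\lambda$, any minimizer of $W(s)-\lambda s$ over the line or a half-line has $W(s)-\lambda s\le0$. Hence it satisfies

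$$|s|\le R/c_*,\qquad|W(s)|\le2|s|+R.\tag{A.1}$$

Minima and minimizers thus have uniformly bounded moments. By Donsker's theorem, they converge jointly in law to their almost surely unique Brownian versions when $\delta\to0$ and $\lambda$ converges. On $G_0$, for large $T$, all these minimizers for $W_i$ lie in window $i$.

Next, let $p_d$ be the density of $d^{-1/2}\sum_{t=1}^dX_t$, and let $\phi$ be the standard normal density. Then

$$\sup_x|p_d(x)-\phi(x)|\le Cd^{-1/2},\qquad p_d(x)\le C_K(1+|x|)^{-K}\quad(d\ge2).\tag{A.2}$$

The first bound is the local limit theorem for variables with a bounded density and a third moment (Petrov, 1975, Ch. VII, Theorem 15). For the second, split the normalized sum into two halves $Z_1,Z_2$. Their densities are uniformly bounded, so $p_d(x)\le C\sum_jP(|Z_j|\ge|x|/2)$.

**Proof of Lemma 1.** We use Theorem 9 of Abramson and Pitman (2011). Consider a random walk $\Sigma_d$ on the nonnegative integers with continuous i.i.d. increments of mean $\mu$. The lengths and increments of the faces of its convex minorant form a Poisson process with intensity $d^{-1}P(\Sigma_d\in dx)$ on $\{x<d\mu\}$.

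Apply this to each half of $W$, writing $D=\delta^2d$. The right and left faces form independent Poisson processes, on $a<1$ and $a>-1$ respectively. Their intensities are $d^{-1}g_d^\pm(a)\,da$, where

$$g_d^\pm(a)=\tfrac12\sqrt D\;p_d\big(\operatorname{sgn}(\delta)\sqrt D\,(a\mp1)/2\big).$$

Let $-M_\pm(a)$ be the minimum of $W(s)-as$ over $\pm s\ge0$, attained at $\pm s_\pm(a)$. Then $s_+(a)=\sum D$ and $M_+(a)=\sum D(a-b)$, where the sums run over right faces $(b,D)$ with $b<a$. The left side is symmetric. Put $\Gamma=M_--M_+$, which is nonincreasing in $a$.

(a) Faces of the two-sided minorant correspond to kinks of $\max(M_+,M_-)$. Almost surely they are of three distinct kinds:

- right faces with $\Gamma\le0$ at their slope;
- left faces with $\Gamma\ge0$ at their slope;
- at most one *crossing face*, whose slope solves $M_+=M_->0$ and whose length is $D^*=s_++s_-$.

We use the Mecke formula. For a Poisson process $\mathcal P$, it states that $E\sum_{x\in\mathcal P}h(x,\mathcal P\setminus\{x\})$ is the integral of $Eh(x,\mathcal P)$ against the intensity. This handles the first two kinds directly.

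For the crossing face, write $1=\sum D/D^*$, summing over the one-sided faces that it spans, and apply the formula to each term. Suppose a right face $(b,D)$ is added. It is spanned by a crossing face of slope $a$ exactly when

$$\Gamma(a)>0\quad\text{and}\quad b=a-\Gamma(a)/D,$$

where $\Gamma$ is computed before the addition. The derivative $db/da=(D+s_++s_-)/D$ cancels the weight $D/D^*$. Left faces are symmetric. Evaluating $\Gamma$ and $s_\pm$ at $a$, we obtain

$$
\int\psi\,d\nu_{\delta,a}=\sum_\pm\sum_{d\ge1}\frac1d\,E\Big[g_d^\pm(a)\,\psi(D)\,1\{\pm\Gamma\le0\}+g_d^\pm\Big(a-\frac\Gamma D\Big)\psi(D+s_++s_-)\,1\{\pm\Gamma>0\}\Big].\tag{A.3}
$$

This measure is nonzero because the densities are positive.

Every argument of $g_d^\pm$ in (A.3) is at distance at least $1-\bar\lambda$ from $\pm1$. By (A.2), and boundedness of $p_1$, each factor $d^{-1}g_d^\pm$ is at most

$$C_K\,\delta^2D^{-1/2}(1+D)^{-K}.\tag{A.4}$$

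Sums of (A.4) over $d$ are Riemann sums of a decreasing integrable function. With (A.1), this justifies passing to limits in (A.3).

At $\delta\ne0$, build all walks from the same errors. The integers $s_\pm/\delta^2$ are almost surely locally constant in $(\delta,a)$. Also, $\Gamma$ is almost surely either nonzero or identically zero nearby. Continuity follows.

As $\delta\to0$, $(M_\pm,s_\pm)$ converges in law, the limit has $\Gamma\ne0$ almost surely, and $p_d\to\phi$ uniformly. So (A.3) converges to the same expression with $p_d$ replaced by $\phi$ and $\sum_dd^{-1}$ replaced by $\int dD/D$. This defines the continuous extension $\nu_{0,a}$.

(b) Pairs of one-sided faces obey the bound by (A.4) and the Poisson property. Suppose a face of the first kind coexists with a crossing face. Its slope is then the larger, so deleting it leaves the crossing face unchanged. The Mecke formula bounds the expected number of such pairs by the one-sided intensity of one interval times the probability of a crossing slope in the other. Now apply (A.4) and part (a). The second kind is symmetric.

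(c) For Brownian motion, $M_\pm(a)$ are independent exponential variables with rates $(1\mp a)/2$. Take $a=0$. Given $M_\pm=x$, the location $s_\pm$ has the law of the first passage time of $s+2\mathbb B(s)$ to $x$ (Williams, 1974). Thus $E(e^{-zs_\pm}\mid M_\pm)=e^{-M_\pm(y-1)/4}$. Also,

$$\int_0^\infty\frac{e^{-zD}}{2\sqrt D}\,\phi\Big(\frac{D+x}{2\sqrt D}\Big)dD=\frac{e^{-x(y+1)/4}}y,\qquad x\ge0.$$

With $\psi(D)=e^{-zD}$, the limit of (A.3) is therefore

$$\frac1y+\frac1y\,E\exp\Big\{-\frac y2|\Gamma|-\frac{y-1}2\min(M_+,M_-)\Big\}.$$

The variables $|\Gamma|$ and $\min(M_+,M_-)$ are independent exponentials with rates $\frac12$ and $1$. The expectation is thus $2/(1+y)^2$. The mass and first moment follow from the value and derivative at $z=0$.

(d) Take $\lambda>0$; the other case is symmetric. Let $\ell_\pm$ be the expected numbers of right and left faces with slopes in $(0,\lambda)$. We have $V(0)=V(\lambda)>0$ exactly when $\Gamma(0)<0$ and there is no such right face. These two events are independent. Treating the left side likewise gives

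$$Q_\delta(\lambda)=P\{\Gamma(0)<0\}e^{-\ell_+}+P\{\Gamma(\lambda)>0\}e^{-\ell_-}+P\{V(0)=V(\lambda)=0\}.$$

The first term is positive, and $1-Q_\delta(\lambda)\ge P\{\Gamma(0)<0\}(1-e^{-\ell_+})>0$. As $\delta\to0$, we have $\ell_\pm\to\int_0^\lambda da/(1\mp a)$, and the three probabilities tend to $\frac12$, $(1-\lambda)/2$, and $0$. This gives the limit of $Q_\delta$.

The moment bounds and convergence of $H^\pm$ follow from (A.1) and the remarks after it. In the Brownian case, $M=\max(M_+,M_-)$ has $EM(\lambda)=4/(1-\lambda^2)-1$. Since $M$ is convex with derivative $V$, we get $EV(\lambda)=8\lambda/(1-\lambda^2)^2$. Finally, $V-W(V)=(1-\lambda)V+M$, which gives $EH^-(\lambda)$. ■

**Proof of Lemma 2.** The bound on $P(G^c)$ follows from the moment inequalities above and a union bound, because $T\le N^{1/\gamma}$.

Consider a segment with $j$ true breaks inside it. Let $b$ be the sum of squared deviations of $EY_t$ from its average over the segment. On $G$, expanding the square and applying the Cauchy–Schwarz inequality over the $j+1$ pieces gives

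$$\Big|\sum(Y_t-\bar Y)^2-\sum X_t^2-b\Big|\le2L^{1/3}\sqrt{(j+1)b}+L^{2/3}\le\frac b2+(2j+3)L^{2/3}.\tag{A.5}$$

If the segment contains $x$ observations from each regime adjoining break $i$, they contribute at least $x\delta_i^2/2$ to $b$.

We also use the midpoint condition. A best split with means $A,B$ remains optimal when the fitted levels are held at $A$ and $B$. Hence it minimizes

$$(B-A)\sum_{t\le k}\{Y_t-(A+B)/2\}\tag{A.6}$$

over the dates $k$ in the subsample.

(a) Splitting at $k_i^0$ gives a total $b$ of at most $C\eta N$. Splitting at distance $x$ from $k_i^0$ gives at least $cv^2\min(x,n)$. For small $\eta$, (A.5) shows that the best split has $x\le C\eta n$. Its two means are then within $C\eta v+o(v)$ of $\mu_i$ and $\mu_{i+1}$. So $B-A$ has the sign of $\delta_i$, and $|\Lambda|\le\frac12$.

Comparing with $k_i^0$ in (A.6) gives $(1-|\Lambda|)|s_i|\le2L^{1/3}|s_i|^{1/2}$. Thus $|s_i|=O(L^{2/3})$, and the split lies in the window. There (A.6) is a positive multiple of $W_i(s)-\Lambda s$, plus a constant. By (A.1), the window contains all global minimizers of this function.

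(b) Suppose that $q$ of the intervening true breaks are *missed*, meaning that no fitted date is within $\eta n$ of them. Assign to each other intervening break one fitted date within $\eta n$ of it. This leaves $q$ fitted dates unassigned.

Call an assigned date *good* if its two neighbors in the fit are the dates assigned to the adjacent breaks, counting the fixed ends as assigned. By (a), good dates lie in their windows. All but at most $4q$ assigned dates are good, so it suffices to show that $q=0$.

Form a competing partition that keeps the good dates and uses the true date at every other index. The two partitions share all but $O(q)$ segments. Their unshared segments cover the same observations and contain $O(q)$ true breaks. Over these segments, the total $b$ is $O(qL)$ for the competitor. For the fit it is at least $cqN$, because of the missed breaks. If $q\ge1$, (A.5) contradicts optimality for large $T$.

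(c) First consider the step function on a subinterval containing a break. Any optimal split is interior and has $A\ne B$. With the levels held at $A$ and $B$, the loss is piecewise linear in the split point. Its slope in regime $j$ is $2(B-A)\{\tilde\mu_j-(A+B)/2\}$.

Neither one-sided slope can vanish at the optimum. If one did, a small move in that direction would keep this loss constant while changing the averages, and refitting would lower it. The slopes are therefore strictly negative on the left and strictly positive on the right. So the split is at a break $\tau_i$, the sign of $B-A$ is that of $\delta_i$, and $|\lambda_i|<1$. By A3 the optimal split is unique.

Now use induction on the rounds, supposing that the earlier dates lie in their windows. By the first inequality in (A.5), the reduction from splitting a current subsample, divided by $Tv^2$, converges uniformly to its noiseless counterpart. That limit is continuous, and it is identically zero if the subinterval contains no break. The next date is therefore within $o(T)$ of the dominant break of some subinterval, say break $i$, and its tilt tends to $\lambda_i$.

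The argument in the last paragraph of (a) places this date in window $i$ and shows that it minimizes $W_i(s)-\Lambda s$. With all three dates in their windows, $\Lambda-\lambda_i=O(L^{1/3}N^{-1/2}+L/N)=o(\alpha)$. ■

**Proof of Lemma 3.** Let $\xi_j'$ be the sum of the errors in regime $j$ that are omitted from $\xi_j$. It is a function of $W_{j-1}$ and $W_j$, and is $O(L/v)$ on $G_0$. Directly from the definition of the walks,

$$\sum_{k_{j-1}<t\le k_j}(Y_t-\mu_j)=\xi_j+\xi_j'+\frac{s_{j-1}-w_{j-1}}{2\delta_{j-1}}+\frac{s_j+w_j}{2\delta_j},$$

omitting terms at the sample endpoints. The segment has length $n_j\{1+O(L/N)\}$, and its mean is $\mu_j+O(v\alpha)$. The tilt at $k_i$ is therefore

$$\Lambda=\zeta_i+e(s_i)+u_i(k)+O(L^2N^{-3/2}),\tag{A.7}$$

where

$$e(s_i)=\frac1{\delta_i}\Big(\frac{\xi_i'}{n_i}+\frac{\xi'_{i+1}}{n_{i+1}}\Big)+\frac1{2\delta_i^2}\Big(\frac{s_i+w_i}{n_i}+\frac{s_i-w_i}{n_{i+1}}\Big).$$

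Both $e$ and $u_i$ are $O(L/N)$ on $G_0$. Thus $\Lambda-\zeta_i=o(\beta)$, while $\zeta_i=o(\alpha)$ on $G$. Part (a) follows from Lemma 2(a), since almost surely no three points of a walk are collinear.

For (b), the face contains $d=D/\delta_i^2$ observations, with mean $y=(\mu_i+\mu_{i+1}+a\delta_i)/2$. Let $A_0,B_0$ be the two segment means before the move and $A_1,B_1$ those after it. By the updating formula for sums of squares, the change in $S$ is exactly

$$d\{(y-A_0)(y-A_1)-(y-B_0)(y-B_1)\}.$$

Let bars denote averages of the values before and after the move. The differences $A_1-A_0$ and $B_1-B_0$ are $O(vL/N)$, so the change equals

$$D\Big\{\frac{\bar B-\bar A}{\delta_i}(a-\bar\Lambda)+O(L^2/N^2)\Big\}.$$

Here $(\bar B-\bar A)/\delta_i=1+O(\alpha)$ and $a-\bar\Lambda=O(\beta)$, and $\alpha\beta=o(\omega)$. Setting $\theta=a-\bar e$ and using (A.7) gives (2). ■

**Proof of Lemma 4.** For (a), condition on $\zeta$. The walks remain independent, and Lemma 1(a) and (b) give both bounds.

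For the other parts, let $f$ be the density of $\zeta_I$. Given $\xi_{\min I}$, the vector $\sqrt N\zeta_I$ is a triangular affine function of the standardized sums $\xi_{i+1}$, $i\in I$. Its matrix and the inverse of that matrix are bounded. Each sum has at least $cN$ terms. Hence (A.2) gives

$$f\le CN^{q/2},\qquad|f(z)-f(z')|\le CN^{q/2}\big(\sqrt N|z-z'|+N^{-1/2}\big).\tag{A.8}$$

The expected number of choices $F$ is $O(\alpha^q)$.

In (b), each $F$ contributes a set of volume $O(\omega\beta^{q-1})$. The probability is thus at most

$$CN^{q/2}\alpha^q\omega\beta^{q-1}=CL^{3q+2}N^{-q-1/2}=o(N^{-q}).$$

In (c), let $\mathcal N$ count the $F$ with $\zeta_I\in U_F$. Conditioning on $\mathcal W$ and using (A.8), we have

$$E(\mathcal N;G_0)=N^{-q}E\Big[Z\sum_Ff(a_F)\psi(D_F);G_0\Big]+O(L^{3q+2}N^{-q-1/2}).$$

The restriction to $G_0$ on the right can be dropped by Hölder's inequality. Indeed, the number of $F$ has a bounded second moment, the lengths are controlled by (A.1), and $P(G_0^c)=O(N^{-K})$ for every $K$. By independence, the unrestricted expectation is

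$$EZ\int_{[-\alpha,\alpha]^I}f(a)\Big\{\int\psi\prod_{i\in I}d\nu_{\delta_i,a_i}\Big\}\,da.$$

By Lemma 1(a) and compactness, the inner integral is uniformly within $o(1)$ of its value at $a=0$. The integral of $f$ over this cube tends to one.

It remains to pass from $E\mathcal N$ to $P(\mathcal N\ge1)$. Let $\mathcal N_i$ count the critical faces of $W_i$. On $G_0$ we have $\mathcal N\le\prod_{i\in I}\mathcal N_i$. Lemma 1(b) therefore gives

$$0\le E(\mathcal N;G_0)-P(\mathcal N\ge1,\,G_0)\le\sum_{j\in I}E\Big[\mathcal N_j(\mathcal N_j-1)\prod_{i\in I\setminus\{j\}}\mathcal N_i\Big]=O(\beta^{q+1})=o(N^{-q}).$$

This proves (c). The same steps apply when the volume is only bounded below. ■
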